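\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\overline{x}}
\newcommand{\wb}{\overline{w}}
\newcommand{\F}{\mathcal{F}_r^{\Sigma}(\overline{x})}

\title[The stability of local minima]{The stability of local minima:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A recent theorem of Ph\d{a}m asserts that the stability of a local minimum under flat perturbations is equivalent to each of four {\L}ojasiewicz inequalities. We show that this is false as stated: one of the inequalities is strictly stronger than the others, even for a polynomial in two variables. We prove every valid implication of the theorem, in full generality, using only Taylor's formula and one sequence of bump functions. We also identify the stability property that the stronger inequality characterizes.
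\end{abstract}

\maketitle

\section{Introduction}

When does a local minimum survive all perturbations of higher order? Suppose that a $C^r$-function $f$ has a local minimum at $\xb \in \R^n$. Let $\Sigma$ be a closed set containing the nearby critical points of $f$, and let $d(x)$ be the distance from $x$ to $\Sigma$. According to \cite[Theorem~3.2]{Pham2026}, five conditions are equivalent. The first says that $\xb$ remains a local minimum after adding any $C^r$-function that vanishes to order $r$ on $\Sigma$. The second and third say, respectively, that for some $c>0$ and all $x$ near $\xb$,
\begin{align}
f(x)-f(\xb) &\ge c\,d(x)^r, \label{growth}\\
\|\nabla f(x)\| &\ge c\,d(x)^{r-1}. \label{gradient}
\end{align}
The last two are weakened forms of \eqref{gradient}. This theorem cannot be proved as it stands, because \eqref{growth} does not imply \eqref{gradient}. Here are two examples, both with $\xb=0$.

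\begin{example}\label{Ex}
(a) Let $r=4$, $\Sigma:=\{x=0\}\subset\R^2$ and
\[
f(x,y):=x^2\big[(x-y^2)^2+(x-2y^2)^2\big]=2x^4-6x^3y^2+5x^2y^4.
\]
As $x=2(x-y^2)-(x-2y^2)$, the Cauchy--Schwarz inequality gives $f\ge x^4/5=d^4/5$. Thus \eqref{growth} holds and $\Sigma$ is the set of minimizers. The identity $2xf_x+yf_y=8f$ shows that there are no other critical points. On the other hand,
\[
\nabla f(x,y)=\big(8x^3-18x^2y^2+10xy^4,\ -12x^3y+20x^2y^3\big),
\]
so $\nabla f(t^2,t)=(0,8t^7)$, whereas $d(t^2,t)^3=t^6$. Hence \eqref{gradient} fails.

(b) For any $r\ge1$, let $f(x):=x^{2r}$ on $\R$ and $\Sigma:=\{0\}\cup\{\pm\frac1k \mid k=1,2,\dots\}$. If $\frac1{k+1}\le|x|\le\frac1k$, then $d(x)\le\frac1{2k(k+1)}\le x^2$, so \eqref{growth} holds. At the midpoint $m_k$ of $[\frac1{k+1},\frac1k]$ we have $d(m_k)=\frac1{2k(k+1)}\ge m_k^2/4$. Therefore $|f'(m_k)|/d(m_k)^{r-1}\le 2r\,4^{r-1}m_k\to0$, and \eqref{gradient} fails.
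\end{example}

In this paper we show that nothing else is lost. The four conditions other than \eqref{gradient} are equivalent, and \eqref{gradient} implies them (Theorem~\ref{Main}). Thus sixteen of the twenty implications asserted in \cite{Pham2026} are proved here with no added hypothesis, and the other four are false. We then determine what \eqref{gradient} characterizes (Corollary~\ref{CorCrit}) and recover the full equivalence in two cases (Corollary~\ref{CorFive}).

The proof of Theorem~\ref{Main} rests on one construction. Where \eqref{growth} fails, a small bump function rises above the graph of $f-f(\xb)$. Subtracting all these bumps from $f$ destroys the local minimum. Subtracting one of them and minimizing gives a point where both $f-f(\xb)$ and $\nabla f$ are small. This replaces the two applications of Ekeland's principle, the subdifferential calculus and the Bochnak--{\L}ojasiewicz inequality used in \cite{Pham2026}.

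The ingredients are classical. Sums of rescaled bumps are a standard tool in the theory of sufficiency of jets \cite{BL}, and a different sum of this kind appears in \cite{Pham2026}. Minimizing after subtracting a bump is the idea behind the smooth variational principle of \cite{DGZ}. For the passage from gradient bounds to growth when $r=2$, see \cite{DMN}. Bekka and Koike \cite{BK} showed, without requiring a local minimum, that \eqref{gradient} can be strictly stronger than its weakened forms. It is also known that growth need not control the gradient at non-isolated minima; see Josz and Ouyang \cite[Appendix~A.4]{JO}. Their nonsmooth Example~A.1 has the same geometry as Example~\ref{Ex}(a), namely a ridge along a parabola tangent to a line of minimizers.

Section~\ref{Section2} fixes the notation and recalls Taylor's formula. Section~\ref{Section3} contains the corrected theorem, its proof and its consequences.

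\section{Preliminaries}\label{Section2}

\subsection{Notation and definitions}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\B_\rho(x)$ for the closed ball with center $x$ and radius $\rho$. The supremum of the absolute values of all partial derivatives of a function $h$ of orders $0,\dots,r$ is denoted by $\|h\|_{C^r}$. We fix a $C^\infty$-function $\varphi\colon\R^n\to[0,1]$ such that
\[
\varphi(0)=1 \quad\text{and}\quad \varphi(u)=0 \ \text{ for } \|u\|\ge\tfrac12.
\]

A set $\Sigma$ is \emph{locally closed} at $\xb$ if $\Sigma\cap\B_\rho(\xb)$ is closed for some $\rho>0$. If moreover $\xb\in\Sigma$, then every $x\in\B_{\rho/2}(\xb)$ has a nearest point $z$ in $\Sigma$, and $\|z-\xb\|\le2\|x-\xb\|$.

\subsection{Taylor polynomials}
Let $r\ge1$. For a function $h$ of class $C^r$ near $z$, put
\[
T^rh(z)(y):=\sum_{j=0}^r\frac1{j!}\,D^jh(z)[y-z]^j.
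\]
The term $j=0$ is missing from the formula displayed in \cite{Pham2026}. It is evidently intended, since Lemma~3.1 and the proofs there use that $T^rg(z)\equiv0$ implies $g(z)=0$.

\begin{lemma}\label{Taylor}
Let $h$ be of class $C^r$ near $\xb$, and set $R_z:=h-T^rh(z)$. Then, as $(y,z)\to(\xb,\xb)$,
\[
R_z(y)=o(\|y-z\|^r)\quad\text{and}\quad \nabla R_z(y)=o(\|y-z\|^{r-1}).
\]
\end{lemma}

\begin{proof}
By Lagrange's formula, $R_z(y)=\frac1{r!}\big(D^rh(\xi)-D^rh(z)\big)[y-z]^r$ for some $\xi$ between $z$ and $y$. Continuity of $D^rh$ at $\xb$ gives the first estimate. For $r\ge2$, the second is the first applied to the partial derivatives of $h$. For $r=1$, it is the continuity of $\nabla h$.
\end{proof}

\section{The main result and its corollaries}\label{Section3}

From now on, $f\colon\R^n\to\R$ is of class $C^r$ near $\xb$, the set $\Sigma\subset\R^n$ contains $\xb$ and is locally closed at $\xb$, and $d(x):=\mathrm{dist}(x,\Sigma)$. We do not need $\Sigma$ to contain the critical points of $f$. A local minimum is a critical point, so the setting of \cite[Theorem~3.2]{Pham2026} is included. When $d(x)=0$ we read $d(x)^{r-1}$ as $0$, also for $r=1$; otherwise conditions (iii) and (v) below would fail for $r=1$ at every local minimum.

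Let $\F$ be the space of functions $g\colon\R^n\to\R$ that are $C^r$ near $\xb$ and satisfy $T^rg(z)\equiv0$ for all $z\in\Sigma$ near $\xb$. We need to know that such functions are small, and how to construct them.

\begin{lemma}\label{Flat}
\begin{enumerate}[{\rm (a)}]
\item If $g\in\F$, then $g(x)=o(d(x)^r)$ and $\nabla g(x)=o(d(x)^{r-1})$ as $x\to\xb$.
\item Let $x_k\in\R^n$ satisfy $0<d_k:=d(x_k)\le1$. Let $\varphi_k$ be $C^\infty$-functions vanishing outside $\B_{1/2}(0)$, with $\sum_k\|\varphi_k\|_{C^r}<\infty$. Then the series
\[
g(x):=\sum_{k\ge1}d_k^r\,\varphi_k\Big(\frac{x-x_k}{d_k}\Big)
\]
can be differentiated term by term $r$ times, and $g\in\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{Taylor} to $g$, with $y=x$ and $z$ a point of $\Sigma$ nearest to $x$.

(b) The partial derivatives of order $j\le r$ of the $k$th term are bounded by $d_k^{r-j}\|\varphi_k\|_{C^r}\le\|\varphi_k\|_{C^r}$. Hence the series converges in the $C^r$-norm. Each term vanishes on a neighbourhood of $\Sigma$, so $g$ and its derivatives up to order $r$ vanish on $\Sigma$.
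\end{proof}

The corrected form of \cite[Theorem~3.2]{Pham2026} is the following. We keep the original numbering of the conditions.

\begin{theorem}\label{Main}
Let $\xb$ be a local minimum of $f$, and consider the following conditions.
\begin{enumerate}[{\rm (i)}]
\item The point $\xb$ is a local minimum of $f+g$ for every $g\in\F$.
\item For some $c>0$ and all $x$ near $\xb$, \ $f(x)-f(\xb)\ge c\,d(x)^r$.
\item For some $c>0$ and all $x$ near $\xb$, \ $\|\nabla f(x)\|\ge c\,d(x)^{r-1}$.
\item For some $c>0$ and all $x$ near $\xb$,
\[
d(x)\|\nabla f(x)\|+|f(x)-f(\xb)|\ge c\,d(x)^r.
\]
\item For some $c,\wb>0$ and all $x$ near $\xb$,
\[
|f(x)-f(\xb)|\le\wb\,d(x)^r\quad\Longrightarrow\quad\|\nabla f(x)\|\ge c\,d(x)^{r-1}.
\]
\end{enumerate}
Then {\rm (i)}, {\rm (ii)}, {\rm (iv)} and {\rm (v)} are equivalent, and {\rm (iii)} implies them. For every $r\ge1$ there are $f$ and $\Sigma$, with $\Sigma$ containing all critical points of $f$, for which these four conditions hold and {\rm (iii)} fails.
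\end{theorem}

\begin{proof}
We may assume that $f(\xb)=0$. Each of (ii) and (iii) clearly implies (iv). If (iv) holds with the constant $c$, then (v) holds with both constants equal to $c/2$.

\smallskip
(ii) $\Rightarrow$ (i): Let $g\in\F$. By Lemma~\ref{Flat}(a), for $x$ near $\xb$,
\[
(f+g)(x)\ge(c+o(1))\,d(x)^r\ge0=(f+g)(\xb).
\]

(i) $\Rightarrow$ (ii) and (v) $\Rightarrow$ (ii): Suppose that (ii) fails. Then there are points $x_k\to\xb$ such that
\[
0\le f(x_k)<2^{-k}d_k^r,\qquad\text{where } d_k:=d(x_k).
\]
In particular $0<d_k\le\|x_k-\xb\|$. Taking the $x_k$ close enough to $\xb$, we may assume that $d_k\le1$ and that $f$ is differentiable and nonnegative on the balls $B_k:=\B_{d_k/2}(x_k)$. Put
\[
g_k(x):=2^{-k}d_k^r\,\varphi\Big(\frac{x-x_k}{d_k}\Big)\ge0,
\]
so that $f(x_k)<g_k(x_k)$.

By Lemma~\ref{Flat}(b), the function $g:=-\sum_kg_k$ belongs to $\F$. Since
\[
(f+g)(x_k)\le f(x_k)-g_k(x_k)<0=(f+g)(\xb),
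\]
condition (i) fails.

Next, let $y_k$ minimize $f-g_k$ on $B_k$. This function is negative at the center of $B_k$ and equals $f\ge0$ on the boundary. Hence $y_k$ is an interior point, $f(y_k)<g_k(y_k)$ and $\nabla f(y_k)=\nabla g_k(y_k)$. As $d(y_k)\ge d_k/2>0$, we obtain
\[
0\le\frac{f(y_k)}{d(y_k)^r}\le2^{r-k}
\quad\text{and}\quad
\frac{\|\nabla f(y_k)\|}{d(y_k)^{r-1}}\le2^{r-1-k}\max\|\nabla\varphi\|.
\]
Both bounds tend to $0$, and $y_k\to\xb$. So condition (v) fails too.

\smallskip
This proves the equivalences. The last assertion now follows from Example~\ref{Ex}(b).
\end{proof}

\begin{remark}
The error in \cite{Pham2026} lies in the proof of (i) $\Rightarrow$ (iii). The perturbation used there is obtained by cutting off $2(f(\xb)-f)$ around points $x_k\to\xb$ outside $\Sigma$. It is shown to be $o(\|x-\xb\|^r)$, but it need not be of class $C^r$. In Example~\ref{Ex}(a) it satisfies $|g(x_k)|=2f(x_k)\ge\frac25d(x_k)^4$, so by Lemma~\ref{Flat}(a) it does not belong to $\F$. The derivations of (ii) from (i) and from (v) in \cite{Pham2026} pass through this step, so they also required a new proof.
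\end{remark}

The main application in \cite{Pham2026}, Corollary~3.4(i) there, remains valid. It is the second assertion below.

\begin{corollary}\label{CorTaylor}
Suppose that $f$ satisfies {\rm (v)}, where $\xb$ is not assumed to be a local minimum, and let $g\in\F$. Then $\xb$ is a local minimum of both $f$ and $f+g$ or of neither. In particular, if $T^rf(z)=T^rf(\xb)$ for all $z\in\Sigma$ near $\xb$, then $\xb$ is a local minimum of both $f$ and $T^rf(\xb)$ or of neither.
\end{corollary}

\begin{proof}
Condition (v) gives (iv) with the constant $\min\{c,\wb\}$. By Lemma~\ref{Flat}(a), the function $f+g$ satisfies (iv) as well. If one of $f$ and $f+g$ has a local minimum at $\xb$, then so does the other, by the implication (iv) $\Rightarrow$ (i). For the second assertion, take $g:=T^rf(\xb)-f$.
\end{proof}

Condition (iii) does characterize a stability property, but one that also involves the critical points. The proof uses the classical device of cancelling a small gradient by a locally linear perturbation; compare \cite{BK,BL}.

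\begin{corollary}\label{CorCrit}
Let $\xb$ be a local minimum of $f$. Then {\rm (iii)} holds if and only if, for every $g\in\F$, the function $f+g$ has a local minimum at $\xb$ and all its critical points in some neighbourhood of $\xb$ lie in $\Sigma$.
\end{corollary}

\begin{proof}
Assume (iii), and let $g\in\F$. By Theorem~\ref{Main}, $\xb$ is a local minimum of $f+g$. By Lemma~\ref{Flat}(a), $\|\nabla(f+g)(x)\|\ge\frac c2\,d(x)^{r-1}>0$ for all $x\notin\Sigma$ near $\xb$.

Assume that (iii) fails. Then there are points $x_k\to\xb$ with $0<d_k:=d(x_k)\le1$ and $\|\nabla f(x_k)\|<2^{-k}d_k^{r-1}$. After passing to a subsequence, $d_{k+1}<d_k/3$. The balls $\B_{d_k/2}(x_k)$ are then disjoint, because $d_k/2\le d\le3d_k/2$ on the $k$th ball. The functions
\[
\varphi_k(u):=-d_k^{1-r}\langle\nabla f(x_k),u\rangle\,\varphi(u)
\]
satisfy $\|\varphi_k\|_{C^r}=O(2^{-k})$. Lemma~\ref{Flat}(b) therefore gives $g\in\F$ with
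\[
\nabla g(x_k)=d_k^{r-1}\nabla\varphi_k(0)=-\nabla f(x_k).
\]
Thus every $x_k$ is a critical point of $f+g$ outside $\Sigma$.
\end{proof}

Finally, we give two cases in which the original statement is correct. In case~(a) below, the implication (ii) $\Rightarrow$ (iii) for $r=2$ is \cite[Proposition~2.8]{RB}. In case~(b) this implication is essentially known \cite{BL,Gw,Pham2020}, and we include the standard argument. It uses the curve selection lemma \cite[Lemma~3.1]{Milnor}, which is needed nowhere else in this paper: \emph{if $P$ is a real polynomial on $\R^n$ and $0$ lies in the closure of $\{P>0\}$, then there is an analytic curve $\gamma\colon[0,\epsilon)\to\R^n$ with $\gamma(0)=0$ and $P(\gamma(t))>0$ for $t>0$.}

\begin{corollary}\label{CorFive}
Let $\xb$ be a local minimum of $f$. All five conditions {\rm (i)--(v)} are equivalent in each of the following cases:
\begin{enumerate}[{\rm (a)}]
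\item $r\le3$ and $f$ is constant on $\Sigma$ near $\xb$;
\item $\xb$ is an isolated point of $\Sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{Main}, it suffices to deduce (iii) from (ii). We may assume that $\xb=0$ and $f(0)=0$.

(a) For $x\notin\Sigma$ near $0$, let $z$ be a nearest point of $\Sigma$ and put $v:=x-z$, so that $\|v\|=d(x)$. We have $f(z)=0$, so $z$ is a local minimum of $f$ and $\nabla f(z)=0$. Since $r\le3$, the polynomial $p(t):=T^rf(z)(z+tv)$ has the form $\alpha t^2+\beta t^3$, and therefore
\[
p'(1)=p(1)+\tfrac14\,p(2).
\]
By Lemma~\ref{Taylor}, (ii) and the inequality $f(z+2v)\ge0$, we get, as $x\to0$,
\[
\langle\nabla f(x),v\rangle=f(x)+\tfrac14f(z+2v)+o(d(x)^r)\ge(c+o(1))\,d(x)^r.
\]
This gives (iii).

(b) By (a), we may assume that $r\ge2$. Let $T:=T^rf(0)$ and $a:=c/2$. Near $0$ we have $d(x)=\|x\|$, and $T(x)\ge a\|x\|^r$ by (ii) and Lemma~\ref{Taylor}. By the same lemma, it is enough to show that $\|\nabla T(x)\|\ge a\|x\|^{r-1}$ near $0$.

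If this is false, apply the curve selection lemma to the polynomial
\[
P(x):=a^2\|x\|^{2r-2}-\|\nabla T(x)\|^2.
\]
As $P(0)\le0$, the curve is not constant, so $\gamma(t)=t^mv+O(t^{m+1})$ with $m\ge1$ and $v\ne0$. Then, as $t\to0^+$,
\[
T(\gamma(t))\le\int_0^ta\|\gamma(s)\|^{r-1}\|\gamma'(s)\|\,ds=\Big(\frac ar+o(1)\Big)\|v\|^rt^{mr}.
\]
Since $r\ge2$, this contradicts $T(\gamma(t))\ge a\|\gamma(t)\|^r=(a+o(1))\|v\|^rt^{mr}$.
\end{proof}

\begin{remark}
Neither hypothesis in Corollary~\ref{CorFive}(a) can be dropped. In Example~\ref{Ex}(a) the function is constant on $\Sigma$ and $r=4$, while Example~\ref{Ex}(b) applies to every $r\le3$.
\end{remark}

\end{document}
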